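# Embedding Partial Concept Classes in Euclidean Half Spaces: The Worst-Case Margin up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial concept labels some instances and leaves the others undefined. We ask how well a finite class of partial concepts, of VC dimension at most $d\ge1$, can be embedded in Euclidean half spaces.

Let $N$ be the smaller of the number of concepts and the number of instances. We show that every such class can be embedded with margin $\frac12N^{-d/(2d+2)}$. In the worst case this is optimal up to an absolute constant factor, for all $N$ and $d$. We also obtain embeddings of dimension $O(N^{d/(d+1)}\log N)$. In the worst case this is optimal up to the logarithm when $d\le4$, and its exponent is within $2^{-d-1}$ of optimal for every $d$. If each half space may err on a fraction $\eta$ of the instances, then for fixed $d$ both the dimension and the inverse margin are bounded by polynomials in $1/\eta$.

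For fixed $d$, the worst-case margin has the same order as for total classes of VC dimension $d+1$. This holds although partial classes of VC dimension one need not have total extensions of bounded VC dimension.

**Keywords:** Partial Concept Classes, Embeddings in Half Spaces, Margin Complexity, Sign Rank

## 1. Introduction

A class of concepts on $n$ instances can always be embedded in half spaces by giving each instance its own coordinate. This trivial embedding has dimension $n$ and margin $1/\sqrt n$. Ben-David, Eiron and Simon (2002) showed that a small VC dimension does not guarantee much more. Most $n\times n$ classes of VC dimension below $2s$ require dimension $n^{1-1/s-1/2^s}$, and the same quantity bounds their squared inverse margin from below. The proof uses the problem of Zarankiewicz, and the authors observe that progress on that problem could raise their exponent to at most $1-1/s$. They also ask for models of prior knowledge other than the ordinary concept class.

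One such model has since become standard. In a *partial concept class* (Long, 2001; Alon, Hanneke, Holzman and Moran, 2021), each concept labels only the instances that may occur when it is the target. This expresses assumptions that tie the data to the target, such as a gap between the two labels. The VC dimension still characterizes learnability. Our first question is:

> What margin can be guaranteed when a partial class of VC dimension $d$ is embedded in half spaces?

The second concerns the size of the feature space:

> How many Euclidean dimensions suffice, with or without a small fraction of errors?

For total classes, the positive answers rest on packing bounds. Alon, Moran and Yehudayoff (2016) proved that dimension $O(n^{1-1/d})$ suffices for $n\times n$ classes of VC dimension $d\ge2$. Their lower bounds match this exponent for $d=2$ and fall short by about $3/d^2$ for large $d$. Kamath, Montasser and Srebro (2020) used the packing theorem of Haussler (1995) to obtain dimension and inverse margin $O_d(\eta^{-d})$ at error $\eta$ under a fixed distribution.

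These arguments do not extend to partial classes. Alon et al. (2021) found partial classes of VC dimension one whose total extensions all contain $n^{(\log n)^{1-o(1)}}$ concepts; see also Alon, Hanneke, Moran and Waknine (2026). Thus polynomial covering bounds fail, and the extensions have unbounded VC dimension. Lower bounds on the embedding dimension of partial matrices have been studied, for instance by Frick, Hosseini and Vasileuski (2026). We know of no earlier result giving a polynomial saving over the trivial embedding for all partial classes of a fixed VC dimension.

We show that there is such a saving. Write $N$ for the smaller of the numbers of concepts and instances.

In Section 3 we embed every partial class of VC dimension at most $d$ with margin $\frac12N^{-d/(2d+2)}$. In fact, the undefined entries can be filled with *real* numbers so that the resulting matrix has factorization norm below $2N^{d/(2d+2)}$. The feature map is built from one missing label pattern for each $(d+1)$-tuple of instances.

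In Section 4 we deduce embeddings of dimension $O(N^{d/(d+1)}\log N)$, and $\eta$-approximate embeddings of dimension $O((32/\eta)^d\log(2/\eta))$.

In Section 5 we show that the margin bound is optimal up to an absolute constant, for all $N$ and $d$. For every $d$ there is an infinite family of explicit classes for which it is optimal within a factor of two. These classes bypass the problem of Zarankiewicz. Our lower bounds on the dimension still depend on that problem. They match the upper bounds up to the logarithm for $d\le4$, and leave an exponent gap that is exponentially small in $d$ otherwise. We also show that, for fixed $d$, total classes of VC dimension $d+1$ have the same worst-case margin up to a constant factor.

With $s=d+1$, our exponent $d/(d+1)$ is the value $1-1/s$ mentioned above. For partial classes of VC dimension below $s$, no method can exceed it, and for margins it is attained. Our negative results concern the worst class. We make no claim about most partial classes.

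## 2. Definitions

We first define partial classes and their embeddings (Subsection 2.1). We then introduce factorization norms (Subsection 2.2) and record the Zarankiewicz bounds that we need (Subsection 2.3).

Throughout, $d\ge1$ is an integer, $s=d+1$ and $K=2^s-1$. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

### 2.1 Partial Classes and Embeddings

**Definition 1** *A partial concept on a finite set $X$ is a function $f:X\to\{-1,0,1\}$, where $0$ means "undefined". Its support $\operatorname{supp}f$ is the set where it is nonzero. A partial class is a nonzero $m\times n$ matrix $F$ whose rows are partial concepts on a set $X$ of size $n$. It is total if it has no zero entry. A set $S\subseteq X$ is shattered if every function $S\to\{-1,1\}$ is the restriction of a row. The VC dimension is the largest size of a shattered set. We write $N=\min\{m,n\}$.*

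**Definition 2** *An embedding of $F$ in dimension $r$ consists of vectors $u_x,w_f\in\mathbb R^r$ such that*
$$f(x)\langle w_f,u_x\rangle>0\qquad\text{for every row $f$ and every }x\in\operatorname{supp}f .$$
*It has margin $\gamma$ if all vectors lie in the unit ball and all these products are at least $\gamma$. In an $\eta$-approximate embedding, each row may violate the requirement on at most $\eta n$ instances. We denote the least dimension and the largest margin of an exact embedding by $\dim F$ and $\operatorname{mar}F$.*

These half spaces are homogeneous. Allowing thresholds saves at most one dimension and gains at most a factor of three in a margin $\gamma\le1$. Indeed, thresholds $t_f$ can be clipped to $[-2,2]$, after which one uses the vectors $(u_x,\sqrt2)/\sqrt3$ and $(w_f,-t_f/\sqrt2)/\sqrt3$.

### 2.2 Completions and Factorization Norms

We write $\mathbb E_\nu$ for expectation over an instance drawn from a probability distribution $\nu$ on $X$.

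**Definition 3** *A real matrix $B$ is a completion of $F$ if $B_{f,x}=f(x)$ whenever $f(x)\ne0$. It is a $(\nu,\eta)$-fit of $F$ if every row $f$ satisfies*
$$\sum_{x\in\operatorname{supp}f}\nu(x)\,(f(x)-B_{f,x})^2\le\eta .$$
*Taking infima over all factorizations $B_{f,x}=\langle w_f,u_x\rangle$, put*
$$\gamma_2(B)=\inf\ \max_f\|w_f\|\cdot\max_x\|u_x\|,\qquad 
\gamma_{2,\nu}(B)=\inf\ \max_f\|w_f\|\cdot\big(\mathbb E_\nu\|u_x\|^2\big)^{1/2}.$$

The quantity $\gamma_2$ is a norm, and its defining infimum is attained (see Linial et al., 2007). Hence $\operatorname{mar}F\ge1/\gamma_2(B)$ for every completion $B$. The following facts are standard.

**Lemma 4**

1. *Both $\gamma_2$ and $\gamma_{2,\nu}$ are subadditive, and $\gamma_{2,\nu}\le\gamma_2$.*
2. *$\gamma_2(B)$ is at most the largest Euclidean length of a row. Also, $\gamma_{2,\nu}(B)^2\le\sum_b\mathbb E_\nu b^2$, where $b$ runs over the distinct rows of $B$.*
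3. *If for every $\nu$ some completion of $F$ has $\gamma_{2,\nu}\le R$, then some completion has $\gamma_2\le R$.*

**Proof** For subadditivity, rescale each factorization so that its two factors have equal size, and take the direct sum. The comparison in part 1 is immediate. For part 2, use coordinate vectors for the instances or for the distinct rows, respectively.

For part 3, let $R_0$ be the minimum of $\gamma_2$ over completions. Consider all factorizations of completions with $\max_f\|w_f\|\le1$, and let $\mathcal S\subseteq\mathbb R^X$ be the set of the resulting vectors $(\|u_x\|^2)_x$. Direct sums with weights $\sqrt\lambda$ and $\sqrt{1-\lambda}$ show that $\mathcal S$ is convex. It is disjoint from the open convex set $\{a:a_x<R_0^2\text{ for all }x\}$. A separating functional has nonnegative coefficients, so it can be normalized to a distribution $\nu$. For this $\nu$, every completion has $\gamma_{2,\nu}\ge R_0$. Thus $R_0\le R$. ■

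### 2.3 Zarankiewicz Numbers

**Definition 5** *Let $z_d(n)$ be the largest number of ones in an $n\times n$ Boolean matrix having no all-ones submatrix with $2^{d+1}$ rows and $d+1$ columns. Put*
$$d_*=d\quad\text{for }d\le4,\qquad d_*=d-\frac{d^2}{2^{d+1}+d-1}\quad\text{for }d\ge5 .$$

**Lemma 6** *There is an absolute constant $0<c_1\le1$ such that $z_d(n)\ge c_1n^{2-1/(d_*+1)}$ for all $n,d\ge1$. Moreover,*
$$\frac{d_*}{d_*+1}>\frac d{d+1}-2^{-d-1}.\tag{1}$$

**Proof** For fixed $s\ge2$, Alon, Rónyai and Szabó (1999) construct graphs with $n$ vertices, $\Omega(n^{2-1/s})$ edges and no complete bipartite subgraph with sides $s$ and $(s-1)!+1$. Since $(s-1)!+1\le2^s$ for $s\le5$, their adjacency matrices settle the case $d\le4$.

For $d\ge5$, put $t=2^s$. If $n<t$, then $z_d(n)=n^2$. Otherwise, the probabilistic bound in Bollobás (1978) gives
$$z_d(n)\ge\Big\lfloor\Big(1-\frac1{s!\,t!}\Big)n^{2-(s+t-2)/(st-1)}\Big\rfloor .$$
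Both claims follow from
$$\frac1{d_*+1}=\frac{s+t-2}{st-1}=\frac1s+\frac{d^2}{s(st-1)}<\frac1s+\frac1t .\qquad■$$

## 3. A Lower Bound on the Margin Attainable for Every Partial Class

In this section, $F$ is a partial class of VC dimension at most $d$. We build a feature map for a given distribution, show that it fits every concept, and then remove the remaining error.

### 3.1 A Feature Map Built from Missing Patterns

Each feature predicts the label of one instance from $d$ other instances. This idea comes from the leave-one-out predictors of Haussler, Littlestone and Warmuth (1994), which Long (2001) and Alon et al. (2021) apply to partial classes. We weight the predictions so that their total advantage is exactly the same on every tuple in the support of a concept. This gives an identity, which remains valid under signed reweightings of the instances.

**Lemma 7** *For every distribution $\nu$ there are unit vectors $(u_x)_{x\in X}$ with the following property. For every row $f$ and every $\beta:X\to\mathbb R$ vanishing outside $\operatorname{supp}f$,*
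$$\big\|\mathbb E_\nu[\beta(x)f(x)u_x]\big\|\cdot\big(\mathbb E_\nu\beta^2\big)^{d/2}\ \ge\ \frac{|\mathbb E_\nu\beta|^{s}}K .$$

**Proof** For each $\bar x=(x_1,\dots,x_s)\in X^s$, fix a pattern $p(\bar x)\in\{-1,1\}^s$ that no row takes on $\bar x$. If the $x_i$ are distinct, such a pattern exists because they are not shattered. If two of them coincide, give those two positions opposite signs.

For distinct $\sigma,p\in\{-1,1\}^s$ we have
$$-\sum_{i=1}^s2^{i-1}\,p_i\sigma_i\,\mathbf 1[\sigma_{<i}=p_{<i}]=1,\tag{2}$$
where the subscript $<i$ denotes the first $i-1$ coordinates. Indeed, if the first disagreement is at position $j$, the left side equals $2^{j-1}-\sum_{i<j}2^{i-1}$.

The coordinates of the feature space are the triples $(i,\bar a,y)$ with $1\le i\le s$, $\bar a\in X^d$ and $y\in\{-1,1\}^{i-1}$. We extend $\nu$ and $\beta$ to tuples by taking products. Given $x$, let $\bar x$ be the tuple obtained by inserting $x$ into $\bar a$ at position $i$, and define
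$$u_x(i,\bar a,y)=-\sqrt{\frac{2^{i-1}\nu(\bar a)}K}\;p_i(\bar x)\,\mathbf 1[y=p_{<i}(\bar x)] .$$
For each $(i,\bar a)$, exactly one $y$ satisfies the indicator. Hence $\|u_x\|^2=\sum_i2^{i-1}/K=1$.

Given $f$ and $\beta$, define
$$v(i,\bar a,y)=\sqrt{\frac{2^{i-1}\nu(\bar a)}K}\;\beta(\bar a)\,\mathbf 1\big[y=(f(a_1),\dots,f(a_{i-1}))\big].$$
If $\beta(\bar a)\ne0$, then $f$ is defined on all of $\bar a$, and again exactly one $y$ satisfies the indicator. Thus $\|v\|^2=(\mathbb E_\nu\beta^2)^d$.

Write $f(\bar x)=(f(x_1),\dots,f(x_s))$. For each $i$, the map $(\bar a,x)\mapsto\bar x$ is a bijection onto $X^s$. Therefore
$$\big\langle v,\mathbb E_\nu[\beta(x)f(x)u_x]\big\rangle
=\frac1K\sum_{\bar x\in X^s}\nu(\bar x)\beta(\bar x)\Big(-\sum_{i=1}^s2^{i-1}p_i(\bar x)f(x_i)\,\mathbf 1[f(\bar x)_{<i}=p_{<i}(\bar x)]\Big).$$
Whenever $\beta(\bar x)\neq0$, the vector $f(\bar x)$ is a sign pattern different from $p(\bar x)$. By (2), the expression in parentheses is then $1$. So the inner product equals $(\mathbb E_\nu\beta)^s/K$, and the Cauchy–Schwarz inequality completes the proof. ■

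### 3.2 Approximate Embeddings

**Theorem 8** *For every distribution $\nu$ and every $\rho>0$, the class $F$ has a $(\nu,(d\rho/s)^2)$-fit $B$ with*
$$\gamma_2(B)\le\frac Ks\,\rho^{-d}.$$

**Proof** Take the vectors of Lemma 7 and put $R=K\rho^{-d}/s$. Fix a row $f$. Let $\beta$ range over the functions with $\mathbb E_\nu\beta^2\le1$ that vanish wherever $f$ or $\nu$ does. They form a compact convex set. By the minimax theorem,
$$\begin{aligned}
\min_{\|w\|\le R}\Big(\sum_{x\in\operatorname{supp}f}\nu(x)\big(f(x)-\langle w,u_x\rangle\big)^2\Big)^{1/2}
&=\min_{\|w\|\le R}\ \max_\beta\ \mathbb E_\nu\big[\beta(x)\big(1-f(x)\langle w,u_x\rangle\big)\big]\\
&=\max_\beta\Big(\mathbb E_\nu\beta-R\,\big\|\mathbb E_\nu[\beta(x)f(x)u_x]\big\|\Big).
\end{aligned}$$
Put $b=|\mathbb E_\nu\beta|$. By Lemma 7, the expression being maximized is at most $b-b^s\rho^{-d}/s$. This is at most $d\rho/s$, by the inequality of arithmetic and geometric means applied to $b^s\rho^{-d}$ and $d$ copies of $\rho$. Choose a minimizer $w_f$ for each row and set $B_{f,x}=\langle w_f,u_x\rangle$. ■

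**Corollary 9** *Let $0<\eta\le1$. For every $\nu$, the class $F$ has a $(\nu,\eta)$-fit with $\gamma_2\le(4/\eta)^{d/2}$. It also has an $\eta$-approximate embedding with margin $\frac12(\eta/16)^{d/2}$.*

**Proof** For the first claim, take $\rho=\sqrt\eta$ and use $K/s\le2^d$. For the second, apply the first claim with $\nu$ uniform and error $\eta/4$. In each row, at most $\eta n$ defined entries differ from the fit by more than $1/2$. On the others, $f(x)B_{f,x}\ge1/2$. Now scale an optimal factorization into the unit ball. ■

### 3.3 Exact Embeddings

We place the residual error in additional coordinates, as Freund and Schapire (1999) do for inseparable data. Balancing the two costs gives the main result of this section.

**Theorem 10** *Every $m\times n$ partial class $F$ of VC dimension at most $d$ has a completion with*
$$\gamma_2\le(2^{d+1}-1)^{1/(d+1)}\,N^{d/(2d+2)}.$$
*In particular, $\operatorname{mar}F>\frac12N^{-d/(2d+2)}$.*

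**Proof** Put $\rho=(K/\sqrt N)^{1/s}$ and $R=K^{1/s}N^{d/(2s)}$. Then $K\rho^{-d}=\rho\sqrt N=R$.

Given $\nu$, let $B$ be the fit from Theorem 8, so that $\gamma_2(B)\le R/s$. Let $D$ equal $F-B$ on the nonzero entries of $F$, and zero elsewhere. Then $B+D$ is a completion, and every row of $D$ has $L^2(\nu)$ norm at most $d\rho/s$.

If $N=n$, take $\nu$ uniform. Lemma 4(2) gives $\gamma_2(D)\le(d\rho/s)\sqrt n=dR/s$. Hence $\gamma_2(B+D)\le R$.

If $N=m$, let $\nu$ be arbitrary. Lemma 4(2) gives $\gamma_{2,\nu}(D)\le(d\rho/s)\sqrt m=dR/s$. Hence $\gamma_{2,\nu}(B+D)\le R$, and Lemma 4(3) applies. ■

## 4. Upper Bounds on the Euclidean Dimension

The usual random projection turns margin $\gamma$ into dimension $O(\gamma^{-2}\log(mn))$. This is insufficient here, because a partial class of VC dimension one can have exponentially many concepts. We therefore project only the instances and choose the weight vectors afterwards. We use the following result; see also Vershynin (2018, Section 9.4).

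**Theorem 11** *(Pajor and Tomczak-Jaegermann, 1986) Let $T\subseteq\mathbb R^r$ be compact, convex and symmetric about the origin. Put $W=\mathbb E\max_{t\in T}\langle g,t\rangle$, where $g$ is a standard Gaussian vector. For every $k\ge1$ there is a $k\times r$ matrix $G$ such that $\|t\|\le CW/\sqrt k$ for all $t\in T$ with $Gt=0$.*

For $\theta=1/n$, the next lemma is a dual form of an estimate of Carl and Pajor (1988).

**Lemma 12** *Let $u_1,\dots,u_n$ lie in the unit ball, and let $0<\gamma,\theta\le1$. There are vectors $u'_1,\dots,u'_n$ in dimension $k\le C\gamma^{-2}\ln(2/\theta)$ with the following property. For every $w$ in the unit ball there is $w'\in\mathbb R^k$ such that fewer than $\theta n$ indices $j$ satisfy $|\langle w,u_j\rangle-\langle w',u'_j\rangle|\ge\gamma$.*

**Proof** Define
$$Q=\Big\{a\in\mathbb R^n:\|a\|_1\le1,\ \|a\|_\infty\le\frac1{\theta n}\Big\},\qquad T=\Big\{\sum_ja_ju_j:a\in Q\Big\}.$$
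For $a\in Q$ and $\tau\ge0$,
$$\sum_ja_j\langle g,u_j\rangle\le\tau+\frac1{\theta n}\sum_j\big(|\langle g,u_j\rangle|-\tau\big)_+ .$$
Each term of the last sum has expectation at most $e^{-\tau^2/2}$. Taking $\tau=\sqrt{2\ln(1/\theta)}$ gives $W\le\tau+1$. By Theorem 11, for some $k$ of the stated size there is a matrix $G$ such that $\|t\|\le\gamma/2$ on $T\cap\ker G$. Put $u_j'=Gu_j$.

The function $b\mapsto\max_{a\in Q}\langle a,b\rangle$ is a norm on $\mathbb R^n$. The dual formula for the distance to a subspace gives
$$\min_{w'}\max_{a\in Q}\sum_ja_j\big(\langle w,u_j\rangle-\langle w',u_j'\rangle\big)=\max_{t\in T\cap\ker G}\langle w,t\rangle\le\gamma/2 .$$
Take a minimizer $w'$, and let $J$ be the set of indices at which the difference is at least $\gamma$ in absolute value. Suppose $|J|\ge\theta n$. Then the vector with entries $\pm1/|J|$ on $J$, with the signs of these differences, belongs to $Q$. It gives a value of at least $\gamma$, a contradiction. ■

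**Theorem 13** *Every $m\times n$ partial class $F$ of VC dimension at most $d$ satisfies*
$$\dim F\le CN^{d/(d+1)}\ln(2N).$$
*For every $0<\eta\le1$, it has an $\eta$-approximate embedding in dimension at most $C(32/\eta)^d\ln(2/\eta)$.*

**Proof** Apply Lemma 12 with $\theta=1/N$ to the embedding of Theorem 10. If $m<n$, exchange the roles of the vectors $u_x$ and $w_f$. There are fewer than $\theta N=1$ exceptions, so all required signs are preserved. For the second claim, apply the lemma with $\theta=\eta/2$ to the $(\eta/2)$-approximate embedding of Corollary 9. ■

## 5. Tightness of the Bounds

This section contains four results. The first gives explicit extremal classes for every $d$.

**Theorem 14** *Let $q$ be an odd prime power and $n=(q^{d+1}-1)/2$. There is an explicit $n\times n$ partial class $F_{q,d}$ of VC dimension at most $d$ with*
$$\operatorname{mar}F_{q,d}=q^{-d/2}=(2n+1)^{-d/(2d+2)} .$$
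*Moreover, for every $0<\eta\le1/6$ there is a $q$ such that, for uniform $\nu$, every $(\nu,\eta)$-fit of $F_{q,d}$ has $\gamma_2\ge\frac12(4\eta)^{-d/2}$.*

The second treats the dimension and approximate embeddings. Recall that $d_*=d$ for $d\le4$.

**Theorem 15**

1. *For all $n$ and $d$, some $n\times n$ partial class $F$ of VC dimension at most $d$ has $\dim F\ge cn^{d_*/(d_*+1)}$ and $\operatorname{mar}F\le Cn^{-d_*/(2d_*+2)}$.*
2. *For all $d$ and all $0<\eta\le c$, there is a partial class of VC dimension at most $d$ whose $\eta$-approximate embeddings all have dimension at least $(c/\eta)^{d_*}$ and margin at most $(C\eta)^{d_*/2}$.*

Together they determine the worst-case margin for all values of the parameters.

**Theorem 16** *For all $m,n,d\ge1$, the smallest value of $\operatorname{mar}F$ among $m\times n$ partial classes of VC dimension at most $d$ lies between $\frac12N^{-d/(2d+2)}$ and $CN^{-d/(2d+2)}$.*

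The last result compares partial classes with total ones.

**Theorem 17** *Fix $d\ge1$, and let implied constants depend on $d$. Among total $m\times n$ classes of VC dimension at most $d+1$, the smallest value of $\operatorname{mar}F$ is $\Theta(N^{-d/(2d+2)})$. For every $\nu$ and $0<\eta\le1$, each such class has a $(\nu,\eta)$-fit with $\gamma_2=O(\eta^{-d/2})$. As a bound valid for all $m$ and $n$, this order is optimal.*

Theorem 14 is proved in Subsection 5.1, Theorems 15 and 16 in Subsection 5.2, and Theorem 17 in Subsection 5.3.

### 5.1 Explicit Classes with Small Margin

Let $X$ contain exactly one vector from each pair $\{x,-x\}$ of nonzero vectors in $\mathbb F_q^{s}$. Define $\chi:\mathbb F_q\to\{-1,0,1\}$ by $\chi(1)=1$, $\chi(-1)=-1$, and $\chi=0$ elsewhere. The rows of $F=F_{q,d}$ are
$$f_y(x)=\chi(x\cdot y),\qquad x,y\in X .$$
This is a weighing matrix of a type familiar in design theory (see Berman, 1978). What matters here is that discarding one vector from each antipodal pair lowers the VC dimension.

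**Proof of Theorem 14** Let $x_1,\dots,x_s\in X$. Suppose first that they are linearly independent. If $f_y$ is positive on all of them and $f_{y'}$ is negative on all of them, then $y'=-y$. The choice of $X$ excludes this.

Suppose instead that $\sum_i\lambda_ix_i=0$ with $\lambda_j\ne0$. Every sign pattern $\sigma$ taken on these points satisfies $\sum_i\lambda_i\sigma_i=0$ in $\mathbb F_q$. Since $q$ is odd, two patterns differing only at position $j$ cannot both occur. In neither case are the points shattered, so the VC dimension is at most $d$.

Each row has $q^d$ nonzero entries. For distinct $y,y'\in X$,
$$\sum_{x\in X}f_y(x)f_{y'}(x)=\frac12\sum_{x\in\mathbb F_q^s}\chi(x\cdot y)\chi(x\cdot y')=0 .$$
Indeed, if $y$ and $y'$ are independent, the sum over $\mathbb F_q^s$ equals $q^{s-2}(\sum_a\chi(a))^2$. Otherwise $y'=\lambda y$ with $\lambda\ne\pm1$, and every term vanishes. Thus $FF^{\mathsf T}=q^dI$, and the operator norm of $F$ is $q^{d/2}$.

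We now use the spectral argument of Forster (2002). Applying the operator norm bound to each coordinate of a factorization of $B$, and then the Cauchy–Schwarz inequality, gives
$$\sum_{f,x}f(x)B_{f,x}\le q^{d/2}\,n\,\gamma_2(B).\tag{3}$$
An embedding with margin $\gamma$ gives a matrix with $\gamma_2(B)\le1$ for which the left side is at least $\gamma nq^d$. Hence $\gamma\le q^{-d/2}$. Equality is attained by taking coordinate vectors for the $u_x$ and $w_f=q^{-d/2}f$.

Finally, let $\eta\le1/6$. By Bertrand's postulate there is an odd prime $q$ with $1/(4\eta)\le q\le1/(2\eta)$. Every row of a $(\nu,\eta)$-fit satisfies
$$\sum_{x\in\operatorname{supp}f}|f(x)-B_{f,x}|\le\sqrt{q^d\eta n}\le q^d/2 .$$
The left side of (3) is then at least $nq^d/2$. So $\gamma_2(B)\ge\frac12q^{d/2}\ge\frac12(4\eta)^{-d/2}$. ■

### 5.2 Random Signs on a Zarankiewicz Matrix

We adapt the counting argument of Alon, Frankl and Rödl (1985) and Ben-David et al. (2002). Counting signs only on the defined entries avoids a logarithmic loss. We use the theorem of Warren (1968): if $z\ge\ell$, then $z$ real polynomials of degree at most two in $\ell$ variables take at most $(8ez/\ell)^\ell$ sign patterns in $\{-1,1\}^z$.

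**Lemma 18** *Let an $n\times n$ Boolean matrix have $z\ge1$ ones. Signs can be attached to these ones so that, for every $0\le\eta\le z/(8n^2)$, each $\eta$-approximate embedding of the resulting partial class has dimension greater than $z/(200n)$ and margin less than $60\sqrt{n/z}$.*

**Proof** Put $r=\lfloor z/(200n)\rfloor$. We claim that, for some choice of signs, no vectors in $\mathbb R^r$ realize at least $3z/4$ of them. This is clear if $r=0$.

Otherwise, the $z$ relevant inner products are quadratic polynomials in $2nr\le z/100$ variables. A small perturbation makes them all nonzero without losing a correct sign. By Warren's theorem, they take at most $(800e)^{z/100}<e^{z/8}$ sign patterns. By Hoeffding's inequality, a fixed pattern agrees with uniformly random signs in at least $3z/4$ places with probability at most $e^{-z/8}$. A union bound proves the claim.

Fix such signs. An $\eta$-approximate embedding is correct on at least $7z/8$ entries. Its dimension is therefore at least $r+1>z/(200n)$.

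Suppose that it has margin $\gamma$, necessarily at most $1$. Let $k=\lceil16/\gamma^2\rceil$, and take independent standard Gaussian vectors $g_1,\dots,g_k$. The variable
$$\frac1k\sum_{l=1}^k\langle g_l,w_f\rangle\langle g_l,u_x\rangle$$
has mean $\langle w_f,u_x\rangle$ and variance at most $2/k$. By Chebyshev's inequality, each entry satisfying the margin requirement keeps its sign with probability at least $7/8$. Some choice of the $g_l$ therefore realizes at least $(7/8)^2z>3z/4$ signs in dimension $k$. Thus $17/\gamma^2\ge k>z/(200n)$, which gives the margin bound. ■

**Proof of Theorem 15** Apply Lemma 18 to a matrix attaining $z=z_d(n)$. Shattering $d+1$ instances requires $2^{d+1}$ rows defined on all of them, so the resulting class has VC dimension at most $d$. Lemma 6 gives $z/n\ge c_1n^{d_*/(d_*+1)}$, which proves part 1.

For part 2, let $\eta\le c_1/8$ and choose $n=\lfloor(c_1/(8\eta))^{d_*+1}\rfloor$. Then
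$$\frac z{8n^2}\ge\eta\qquad\text{and}\qquad\frac zn\ge\frac{c_1}2\Big(\frac{c_1}{8\eta}\Big)^{d_*}.$$
Lemma 18 applies. Since $d_*\ge1$, the constant factors can be absorbed into the bases of the powers. ■

By (1), the exact dimension bound of Theorem 13 is optimal up to its logarithm both for $d\le4$ and whenever $2^{d+1}\ge\log_2N$.

**Proof of Theorem 16** The lower bound is Theorem 10. Repeating rows or columns changes neither the VC dimension nor the margin. It therefore suffices to find an example with at most $N$ rows and columns.

If $2^s\ge\log_2N$, then $N^{2^{-s}}\le2$, and Theorem 15(1) together with (1) gives the example.

Otherwise, put $L=N^{1/s}$. Then $\log_2L>2^s/s\ge\max\{2,s/2\}$. Let $q$ be the largest prime not exceeding $L$; it is odd. The prime number theorem with its classical error term gives $\ln(L/q)=O(1/\ln L)=O(1/s)$. Hence $q^d\ge cL^d$. The class $F_{q,d}$ has fewer than $q^s\le N$ rows and columns, and its margin is $q^{-d/2}\le CN^{-d/(2s)}$. ■

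The case $d=1$ has a consequence for graphs.

**Corollary 19** *The vertices of any $n$-vertex graph can be placed in the unit ball so that every clique is separated from every independent set disjoint from it with margin $n^{-1/4}/\sqrt3$. Without a margin requirement, dimension $O(\sqrt n\log n)$ suffices. In the worst case, the first bound is optimal up to a constant and the second up to the logarithm.*

**Proof** For each such pair, label the clique $+1$ and the independent set $-1$, leaving the other vertices undefined. Two adjacent vertices are never both negative, and two nonadjacent vertices are never both positive. The VC dimension is at most one, so Theorems 10 and 13 apply.

For optimality, apply Lemma 18 to the line–point incidence matrix of a projective plane with $\Theta(n)$, and at most $n$, points. It has $\Theta(n^{3/2})$ ones. Join two points if both are positive on their common line, and add isolated vertices as needed. On each line, the positive points form a clique and the negative points form an independent set. ■

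### 5.3 Comparison with Total Classes

The ingredients of Theorem 17 are known. The positive part is the chaining argument of discrepancy theory (Matoušek, 1995). Incidence matrices of hyperplanes were used for negative results by Forster et al. (2001). We include the proof because it makes the comparison precise. It also lowers the norm bound $O(\eta^{-(d+1)})$ of Kamath et al. (2020) to $O(\eta^{-d/2})$.

**Proof of Theorem 17** Let $F$ be total, of VC dimension at most $s$. Measure the distance between two rows by their probability of disagreement under $\nu$. Haussler (1995) proved that a set of rows with pairwise distances greater than $\epsilon\in(0,1]$ has at most $e(s+1)(2e/\epsilon)^s$ members.

We first bound $\gamma_{2,\nu}(F)$. At the cost of a factor $\sqrt2$, we may average $\nu$ with the uniform distribution, so that it has full support. For $k\ge0$, let $P_k$ be a maximal set of rows with pairwise distances greater than $2^{-k}$. Then $|P_0|=1$, and $P_k$ contains all distinct rows for large $k$. Give each member of $P_k$ a parent in $P_{k-1}$ at distance at most $2^{1-k}$.

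Following parents writes $F$ as a finite sum $D_0+D_1+\cdots$. All rows of $D_0$ equal one sign vector. For $k\ge1$, the matrix $D_k$ has at most $|P_k|$ distinct rows, each of squared $L^2(\nu)$ norm at most $2^{3-k}$. By Lemma 4,
$$\gamma_{2,\nu}(F)\le1+O\Big(\sum_{k\ge1}\min\{2^{kd},\,m2^{-k}\}^{1/2}\Big)=O\big(m^{d/(2s)}\big),$$
because the terms decrease geometrically on both sides of $2^{ks}=m$. A total class is its own only completion, so Lemma 4(3) gives $\gamma_2(F)=O(m^{d/(2s)})$.

Now let $\nu$ be arbitrary, and replace each row by a nearest member of a maximal set with pairwise distances greater than $\eta/4$. This is a $(\nu,\eta)$-fit with $O(\eta^{-s})$ distinct rows. By the bound just proved, it has $\gamma_2=O(\eta^{-d/2})$. Take $\nu$ uniform and $\eta=n^{-1/s}$. The residual rows have length at most $\sqrt{\eta n}$, so also $\gamma_2(F)=O(n^{d/(2s)})$. This proves the positive claims.

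For optimality, replace every zero of $F_{q,d}$ by $-1$. The resulting concepts are positive exactly on the affine hyperplanes $x\cdot y=1$. If $d+2$ points were shattered, they would lie in one such hyperplane, which has dimension $d$. One of them would then lie in the affine hull of the others, and it could not be the only negative point. So this total class has VC dimension at most $d+1$.

Each embedding or fit of this class is also one of $F_{q,d}$. Theorem 14 and Bertrand's postulate give the matching bounds. ■

## 6. Conclusions and Open Problems

For fixed VC dimension, allowing undefined labels changes the order of the worst-case margin exactly as raising the VC dimension by one does. The obstacles to Boolean extensions of partial classes do not prevent real completions of small factorization norm.

The result also gives a dichotomy for partial classes on infinite domains. On a shattered set of size $n$, averaging over random labels $\sigma$ gives $\gamma n\le\mathbb E\|\sum_x\sigma_xu_x\|\le\sqrt n$, so the trivial embedding is optimal. If the VC dimension is finite, Theorem 10 improves on it by a power of $n$ on every large finite subdomain. Such an improvement therefore exists precisely for the learnable partial classes. The embedding depends on the subdomain, so this does not provide a single kernel for the whole domain.

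Our answer for the dimension is less complete than our answer for the margin. For fixed $d\ge5$, the exponent lies between $d_*/(d_*+1)$ and $d/(d+1)$, and we have not determined it. The corresponding gap between $d_*$ and $d$ remains for $\eta$-approximate embeddings, though not for $(\nu,\eta)$-fits. A proof that $z_d(n)=\Omega(n^{2-1/(d+1)})$ would close both gaps.

We also do not know whether the logarithm in Theorem 13 is needed, even in the setting of Corollary 19. Finally, the best constant in Theorem 10 remains open. For the sizes covered by Theorem 14, it is determined within a factor of two.
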